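# Sharp penalty thresholds for the sign consistency of the adaptive elastic net in autoregressive time series models

Claude

*Autonomous unpublished manuscript*

Abstract:

- The existing theory of the iteratively reweighted adaptive elastic net requires the $\ell_1$ penalty on the irrelevant covariates to exceed that on the $q$ relevant ones by a factor much larger than $\sqrt q$. We study how far this factor can be reduced, for sign consistency, in the worst case over finite-order autoregressions whose coefficients have $\ell_1$ norm at most $r<1$. For the unweighted step we compute the critical factor exactly. It is less than one if and only if $r<\sqrt2-1$, and finite if and only if $r<4^{-1/5}$. For $r>4^{-1/5}$ and at most $q$ relevant lags, it lies between two powers of $q$ with exponents in $(0,1/2)$. The lower bounds hold for every choice of the ridge penalty. For the step weighted by the true volatility, with sign-symmetric errors whose conditional variance varies by a factor of at most $K$, the threshold $\sqrt2-1$ falls exactly to the positive root of $Kr^2+(K+1)r=1$.

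Key-Words:

- *Adaptive elastic net; AR-ARCH models; irrepresentable condition; lower bounds; sign consistency.*

AMS Subject Classification:

- 62J07, 62M10.

## 1. INTRODUCTION

Whether the Lasso of [10] recovers the signs of a regression vector is governed by the irrepresentable condition, see [8], [14] and [15]. The adaptive Lasso of [18] circumvents this condition by penalizing irrelevant covariates more heavily than relevant ones. In [17] it was combined with iterative reweighting for conditionally heteroscedastic time series. Liao and Wang [7] extended the procedure to the elastic net of [19], and argued that the ridge part is especially suited to the correlated lags of an autoregression.

Call the smallest $\ell_1$ weight of an irrelevant covariate, divided by the largest weight of a relevant one, the *contrast* of the penalty. With $q_n$ relevant covariates, Assumptions (A4), (A5) and (A11)⑥ of [7] force the contrast to grow faster than $\sqrt{q_n}$. For general covariance matrices a factor of this order is unavoidable, see [11, Section 6.5]. In an autoregression, however, the covariance matrix of the covariates is determined by the coefficients, so one may hope for much more. As far as we know, this question has not been settled. The irrepresentable condition is verified for AR(1) correlations in [15], while for general autoregressions it is imposed as a hypothesis in [9, Theorem 3.1].

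In this paper we find the exact worst-case contrast for the unweighted step, over all finite-order autoregressions with $\sum_i|\beta_i|\le r<1$. There are two phase transitions. Below $r=\sqrt2-1$ equal weights suffice. Below $r=4^{-1/5}\approx0.758$ an explicit constant contrast suffices, whatever the number and position of the lags. Above $4^{-1/5}$ a positive power of $q_n$ is necessary, although a power smaller than $1/2$ is enough. The ridge part can help for particular designs (see [6]), but it moves neither threshold. Weighting by the true volatility can lower both of them.

The upper bounds use optional stopping for a pair of random walks. This idea comes from the work of Dynkin [5] and Vanderbei [12] on several Markov processes; see also [13] for discrete biharmonic functions. The lower bounds embed a high-dimensional cube in the set of lags. The number $4^{1/5}=\max_\nu(\nu-1)^{1/\nu}$ is known in combinatorics as the extremal growth rate of Möbius functions [16] and of Betti numbers of flag complexes [1], and it enters here through a similar recursion.

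Section 2 states the main results. Section 3 treats positive coefficients and the ARCH errors used in the simulations of [7]. All proofs are in the Appendix.

The letter $C$ denotes positive constants that do not depend on $n$ or $q$ and may change from line to line. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, a prime denotes transposition, and sets used as subscripts select submatrices. We write $r_*=4^{-1/5}$.

## 2. THE CRITICAL CONTRAST OF THE ADAPTIVE ELASTIC NET

We consider the stationary solution of

$$Y_t=\sum_{i\in S}\beta_iY_{t-i}+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,\qquad \|\beta\|_1\le r<1. \tag{2.1}$$

The $Z_t$ are i.i.d. with mean zero and variance one, $\sigma_t>0$ is a fixed measurable function of $Z_{t-1},Z_{t-2},\dots$, and $E\varepsilon_t^2<\infty$. The support $S$ of $\beta$ is a non-empty subset of $\{1,\dots,p_n\}$. Put $q_n=|S|$ and $b_n=\min_{i\in S}|\beta_i|$. We drop the index $n$ when $\beta$ is fixed.

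Let $X_t=(Y_{t-1},\dots,Y_{t-p_n})'$. Step $k$ of the algorithm of [7] computes a minimiser $\hat\beta$ of

$$\sum_{t=1}^nw_t^2(Y_t-X_t'\theta)^2+\lambda_n\sum_jv_j|\theta_j|+\gamma_n\sum_ju_j\theta_j^2, \tag{2.2}$$

where $\lambda_n,\gamma_n,v_j,u_j\ge0$ may depend on the data. For $k=1$ one takes $w_t=1$, and for $k\ge2$ the weight $w_t$ estimates $1/\sigma_t$. The contrast is

$$R_n=\min_{j\notin S}v_j\Big/\max_{i\in S}v_i .$$

For sequences indexed by $\mathbb Z$, define $(\Phi f)(j)=\sum_i\beta_if(j+i)$. Given a positive sequence $m=(m_l)_{l\in\mathbb Z}$, let $M=\mathrm{diag}(m)$ and

$$\Gamma=\Gamma(\beta,m)=(I-\Phi)^{-1}M(I-\Phi')^{-1}.$$

For $k=1$, the entries $E(Y_{t-i}Y_{t-j})$ of the population Gram matrix equal $\Gamma_{ij}$ with constant $m$. For the reweighted steps we use the following condition.

**Assumption (B):** $Z_t$ is symmetric, $\sigma_t$ depends only on $|Z_{t-1}|,|Z_{t-2}|,\dots$, and $\sigma_t$ is bounded away from zero.

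Under (B), $E(\varepsilon_{t-i}\varepsilon_{t-l}/\sigma_t^2)=0$ for $i\ne l$. Hence, for $i,j\ge1$,

$$E(Y_{t-i}Y_{t-j}/\sigma_t^2)=\Gamma_{ij}(\beta,m),\qquad m_l=E(\varepsilon_{t-l}^2/\sigma_t^2),\quad l\ge1. \tag{2.3}$$

The values $m_l$ with $l\le0$ do not enter (2.3), and we set them equal to $m_1$. Let $\mathcal M_K$ be the set of sequences with values in $[1/K,1]$. If $\sigma_t^2$ varies by a factor of at most $K$, then $m$ is a multiple of an element of $\mathcal M_K$.

Let $\Pi=\Gamma_{\cdot S}\Gamma_{SS}^{-1}$. The irrepresentable constant is $\mathcal I(\beta,m)=\sup_{j\in\mathbb Z\setminus S}\sum_{i\in S}|\Pi_{ji}|$, and its worst-case values are

$$\Lambda_K(r,q)=\sup\{\mathcal I(\beta,m):\|\beta\|_1\le r,\ |S|\le q,\ m\in\mathcal M_K\},\qquad \Lambda_K(r)=\sup_q\Lambda_K(r,q).$$

Theorem 2.3 below identifies $\Lambda_K(r)$ as the critical contrast. Our main result computes it for the unweighted step, that is, for $K=1$.

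**Theorem 2.1.**

*(1) (exact value) For $0<r<1$,*

$$\Lambda_1(r)=\begin{cases}2r+r^2,& r\le\sqrt2-1,\\[4pt] \displaystyle\max_{\nu\in\{2,3,4,5\}}\frac{\nu r^{\nu-1}}{1-(\nu-1)r^\nu},&\sqrt2-1\le r<4^{-1/5},\\[10pt] \infty,& r\ge4^{-1/5}.\end{cases} \tag{2.4}$$

*(2) (polynomial growth) For $4^{-1/5}<r<1$ there are $c,C>0$, depending only on $r$, such that for all large $q$,*

$$q^{c}\le\Lambda_1(r,q)\le C(\log q)^2\,q^{\frac12\log_4(4r^5)} .$$

For example, $\Lambda_1(0.5)=4/3$, $\Lambda_1(0.7)\approx4.91$ and $\Lambda_1(0.75)\approx33.2$. The upper bound in the first line of (2.4) can also be obtained from diagonal dominance of $\Gamma^{-1}$, a criterion that goes back to [8]. That criterion gives no uniform bound beyond $\sqrt2-1$.

**Theorem 2.2.** *Let $K\ge1$ and $0<r<1$.*

*(1) $\Lambda_K(r)\ge r+Kr+Kr^2$, with equality whenever the right side is at most one. Consequently $\Lambda_K(r)<1$ if and only if*

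$$r<\frac{2}{K+1+\sqrt{K^2+6K+1}} .$$

*(2) $\Lambda_K(r)$ is finite if $r+Kr^2<1$, and infinite if $Kr^2\ge1$.*

Thus the two thresholds are asymptotic to $1/K$ and $1/\sqrt K$ as $K\to\infty$.

To state the statistical consequences, put

$$\hat\Gamma=\frac1n\sum_tw_t^2X_tX_t',\qquad \zeta=\frac1n\sum_tw_t^2X_t\varepsilon_t,\qquad \ell_n=\frac{\lambda_n}{2n}\max_{i\in S}v_i .$$

**Theorem 2.3.** *Fix $0<r<1$, $K\ge1$ and $\eta>0$.*

*(1) (sufficiency) Let $\beta$ and $m\in\mathcal M_K$ possibly depend on $n$, and let $\Lambda_n\ge\max\{r,\mathcal I(\beta,m)\}$, for instance $\Lambda_n=\Lambda_K(r,q_n)$. Let $c_n>0$ be random with $1/c_n=O_p(1)$, and put $\Delta_n=\max_{1\le i,j\le p_n}|\hat\Gamma_{ij}-c_n\Gamma_{ij}|$. Suppose that $\ell_n>0$ and*

$$\Lambda_nq_n\Delta_n=o_p(1),\qquad \|\zeta\|_\infty+\frac{\gamma_n}{n}\max_{i\in S}u_i=o_p(\ell_n),\qquad \Lambda_n\ell_n=o_p(b_n). \tag{2.5}$$

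*If $P(R_n\ge(1+\eta)\Lambda_n)\to1$, then $P(\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta))\to1$.*

*(2) (necessity) Let $0<R<\Lambda_K(r)$. There are an integer $p_0$ and a fixed model (2.1), with bounded errors satisfying (B) and $1\le\sigma_t^2\le K$, that have the following property. Take $w_t=1/\sigma_t$ and any $p_n\ge p_0$. Let $\mathcal E_n$ be the event that some choice of $\lambda_n,\gamma_n,u,v$ with*

$$\max_{j\notin S}v_j\le R\,\min\{v_i:|\beta_i|=b\} \tag{2.6}$$

*yields a minimiser of (2.2) with the signs of $\beta$. Then $\limsup_nP(\mathcal E_n)\le\eta$.*

*For $K=1$ the errors may instead be i.i.d. $N(0,1)$. For $K=1$, $r>4^{-1/5}$ and all large $q$, one can take $R=q^c$ and $|S|\le p_0\le q$, where $c=c(r)>0$.*

Condition (2.6) holds for weights equal to $1$ on $S$ and to $R$ off $S$. It also holds for the ideal adaptive weights $v_i=|\beta_i|^{-\tau}$ on $S$, with $\tau\ge0$, and $v_j=Rb^{-\tau}$ off $S$. Both choices have contrast exactly $R$. The tuning parameters and the ridge weights in part (2) are unrestricted, and may be chosen with knowledge of both the data and $\beta$.

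**Remark 2.1.** Suppose the model and the dimension are fixed, and either $w_t=1$, or $w_t=1/\sigma_t$ under (B) with variance ratio at most $K$. By the ergodic theorem, (2.5) then holds if $\gamma_n=0$ and $\ell_n\to0$ slowly enough.

In growing dimension, let $w_t=1$ and $p_n=O(\sqrt n)$, and let $\varepsilon_t$ have exponential tails as in (A10) of [7]. We show in the Appendix that, with $c_n=n^{-1}\sum_t\varepsilon_t^2$,

$$\Delta_n+\|\zeta\|_\infty=O_p(n^{-1/2}\log^3n). \tag{2.7}$$

So let $q_n=o(\sqrt n/\log^3n)$ and $\sqrt n\,b_n/\log^3n\to\infty$. With suitable tuning, a constant contrast suffices for $r<4^{-1/5}$, and no initial estimator is needed at all for $r<\sqrt2-1$.

**Remark 2.2.** In the bounded models of Theorem 2.3(2), each error is either zero or at least one in modulus, and $\sigma_t$ depends only on which of finitely many past errors are non-zero. The residuals of any $\ell_1$-consistent estimator reveal this pattern. If the volatility function is known, the plug-in weights therefore equal $1/\sigma_t$ for all $t\le n$ with probability tending to one.

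These are worst-case results, and they concern sign consistency only, not the asymptotic normality also studied in [7]. We have not determined the exact exponent in Theorem 2.1(2), nor the exact second threshold for $K>1$.

## 3. POSITIVE COEFFICIENTS AND ARCH ERRORS

The simulations of [7] use positive coefficients with sum $0.95$ and Gaussian ARCH(2) errors. For $r=0.95$, Theorem 2.1 bounds the critical contrast by $O(q^{0.41})$ and shows that no bound of order $q^{o(1)}$ holds on the whole class. We now examine the two other features of this design.

### 3.1. Positive coefficients

For $\beta\ge0$, the irrepresentable condition of [15] for the ordinary Lasso involves only the row sums of $\Pi$. Let $\Lambda_+(r)$ be the supremum of $|\sum_{i\in S}\Pi_{ji}|$ over all $\beta\ge0$ with $\|\beta\|_1\le r$ and all $j\notin S$, with $m$ constant.

**Proposition 3.1.** *For $0<r<1$ we have $\Lambda_+(r)\ge2r$, with equality for $r\le1/2$. Moreover, $\Lambda_+(r)$ is finite for $r<4^{-1/5}$ and infinite for $r>4^{-1/5}$.*

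Positivity thus raises the first threshold from $\sqrt2-1$ to $1/2$ and leaves the second in place.

### 3.2. Reweighting can destroy sign consistency

Let $Z_t\sim N(0,1)$ and $\sigma_t^2=0.02+0.49\varepsilon_{t-1}^2+0.49\varepsilon_{t-2}^2$, as in [7]. In the simulations there, reweighting improves selection. With equal penalty weights the opposite can happen, even with a single relevant lag.

**Proposition 3.2.** *Let $Y_t=\phi Y_{t-1}+\varepsilon_t$ with these errors, let $p_n=p\ge2$ be fixed, and let $v_j\equiv1$. There is $\phi_0<1$ such that the following holds for $\phi_0<\phi<1$.*

*(1) With $w_t=1$, $\gamma_n=0$ and a suitable sequence $\lambda_n$, the estimator is sign consistent.*

*(2) With $w_t=1/\sigma_t$, the probability that some choice of $\lambda_n,\gamma_n,u$ gives the correct signs has upper limit at most $1/2$.*

## APPENDIX

For $m\in\mathcal M_K$, the operator $\Theta=(I-\Phi')M^{-1}(I-\Phi)$ is the inverse of $\Gamma$ on $\ell_2(\mathbb Z)$, and its spectrum lies in $[(1-r)^2,4K]$. Let $S$ be any finite set, not necessarily the support of $\beta$, and let $s\in\mathbb R^S$. Then $h=\Gamma_{\cdot S}\Gamma_{SS}^{-1}s$ is the unique solution in $\ell_2$ of

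$$h=s\ \text{ on }S,\qquad \Theta h=0\ \text{ off }S. \tag{4.1}$$

Moreover, $\Gamma_{SS}^{-1}s=(\Theta h)_S$. Bounding $\mathcal I$ amounts to bounding $H=\sup_{j\notin S}|h(j)|$ when $\|s\|_\infty\le1$. For a lattice point $x$ we write $|x|=\|x\|_1$, and $e_i$ is the $i$th unit vector.

**Proof of Theorems 2.1 and 2.2:**

### (I) The upper bounds

**Lemma 4.1.** *Let $\beta\ne0$ be a finitely supported complex sequence with $\|\beta\|_1\le r<1$. Let $h$ be bounded, with $|h|\le1$ on $S$ and $(I-\Phi')(I-\Phi)h=0$ off $S$, where $\Phi'$ is the transpose without conjugation. Then*

$$H\le\max_{\nu\ge2}\big\{\nu r^{\nu-1}+(\nu-1)r^\nu\max(1,H)\big\}. \tag{4.2}$$

*Proof.* Fix $j\notin S$. Let $\xi_1,\xi_2,\dots,\tilde\xi_1,\tilde\xi_2,\dots$ be i.i.d. with $P(\xi_1=i)=|\beta_i|/\|\beta\|_1$, and put $\chi(i)=\|\beta\|_1\beta_i/|\beta_i|$. For $x=(x_1,x_2)\in\{0,1,\dots\}^2$ define

$$V(x)=j+\sum_{l\le x_1}\xi_l-\sum_{l\le x_2}\tilde\xi_l,\qquad F(x)=h(V(x))\prod_{l\le x_1}\chi(\xi_l)\prod_{l\le x_2}\chi(\tilde\xi_l),$$

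$$\nabla F(x)=F(x)-F(x+e_1)-F(x+e_2)+F(x+e_1+e_2).$$

Since $|F(x)|\le r^{|x|}\|h\|_\infty$, all the sums below converge absolutely. In the coordinatewise order, telescoping gives $\sum_{x\ge y}\nabla F(x)=F(y)$.

Let $\mathcal F_x$ be generated by $\xi_1,\dots,\xi_{x_1},\tilde\xi_1,\dots,\tilde\xi_{x_2}$. Then $E(\nabla F(x)\mid\mathcal F_x)$ is a multiple of $((I-\Phi')(I-\Phi)h)(V(x))$, so it vanishes when $V(x)\notin S$. Let

$$\mathcal D=\{x:V(y)\notin S\text{ for all }y\le x\}.$$

The event $\{x\in\mathcal D\}$ belongs to $\mathcal F_x$. Hence $E\sum_{x\in\mathcal D}\nabla F(x)=0$.

The complement of $\mathcal D$ is the union of the quadrants $\{x\ge y_i\}$ over its finitely many minimal points $y_1,\dots,y_\nu$. By minimality, $V(y_i)\in S$. Order these points so that the first coordinates strictly increase; the second coordinates then strictly decrease. Let $z_i$ be the coordinatewise maximum of $y_i$ and $y_{i+1}$. For each $x$, the indices $i$ with $y_i\le x$ form an interval, so

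$$1\{x\notin\mathcal D\}=\sum_{i=1}^\nu1\{x\ge y_i\}-\sum_{i=1}^{\nu-1}1\{x\ge z_i\}.$$

Multiplying by $\nabla F(x)$, summing over $x$ and taking expectations, we obtain

$$h(j)=E\Big[\sum_{i=1}^\nu F(y_i)-\sum_{i=1}^{\nu-1}F(z_i)\Big]. \tag{4.3}$$

The coordinates of $y_i$ are at least $i-1$ and $\nu-i$. Therefore $|y_i|\ge\nu-1$ and $|z_i|\ge|y_i|+1\ge\nu$. For $\nu\ge2$ the modulus of the bracket is thus at most the right side of (4.2). For $\nu=1$ it is at most $r$, because $y_1\ne0$. For $\nu=0$ it is zero. $\square$

*The bound in (2.4).* Let $r\le\sqrt2-1$. The maximum in (4.2) is attained at $\nu=2$. Since $2r+r^2\le1$, the case $H>1$ is impossible, and so $H\le2r+r^2$.

Now let $\sqrt2-1\le r<r_*$. Then $(\nu-1)r^\nu<1$ for all $\nu\ge2$. If $H>1$, (4.2) gives $H\le\nu r^{\nu-1}/(1-(\nu-1)r^\nu)$ for some $\nu\ge 2$. If $H\le1$, the same bound holds with $\nu=2$. As $r<4/5$, both $\nu r^{\nu-1}$ and $(\nu-1)r^\nu$ decrease for $\nu\ge5$, so only $\nu\le5$ matters. This proves the upper bound in (2.4), for complex coefficients as well.

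*The bound in Theorem 2.1(2).* Let $|S|\le q$, $\|s\|_\infty\le1$ and $T=\mathbb Z\setminus S$. For complex $|z|<1$ put $\Theta(z)=(I-z\Phi'/r)(I-z\Phi/r)$. For a complex unit vector $f\in\ell_2$,

$$\langle\Theta(z)f,f\rangle=1-2za_1+z^2a_2,\qquad a_1=\mathrm{Re}\langle\Phi f,f\rangle/r,\quad a_2=\|\Phi f\|_2^2/r^2 .$$

Since $a_1^2\le a_2\le1$, this equals $(1-z\alpha)(1-z\bar\alpha)$ for some $\alpha$ with $|\alpha|^2=a_2$. Its modulus is therefore at least $(1-|z|)^2$. Hence $\Theta(z)_{TT}$ has an inverse of norm at most $(1-|z|)^{-2}$.

It follows that $h_z=-\Theta(z)_{TT}^{-1}\Theta(z)_{TS}\,s$ is analytic in the unit disc, and $h_r=h$ on $T$. Put $\delta=1/\log q$ and fix $j\in T$. On the circle $|z|=1-\delta$ we have $|h_z(j)|\le4\sqrt q/\delta^2$. On the circle $|z|=r_*(1-\delta)$, the complex version of (2.4) gives $|h_z(j)|\le C/\delta$. For large $q$ the point $r$ lies between these circles, and Hadamard's three circles theorem yields

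$$|h(j)|\le C\delta^{-2}q^{\theta/2},\qquad \theta=\frac{\log\{r/(r_*(1-\delta))\}}{\log(1/r_*)}=\log_4(4r^5)+O(\delta).$$

Since $q^{O(\delta)}=O(1)$, the bound follows.

*The bounds in Theorem 2.2.* Let $h$ solve (4.1) and put $f=M^{-1}(I-\Phi)h$. Off $S$ we have $f=\Phi'f$, so $|f|\le r\|f\|_\infty$ there. Hence $\|f\|_\infty=\max_S|f|\le K(1+r\max(1,H))$. Applying $h=\Phi h+Mf$ off $S$, we get

$$H\le Kr+(r+Kr^2)\max(1,H).$$

Thus $H$ is uniformly bounded if $r+Kr^2<1$. If $r+Kr+Kr^2\le1$, then $H>1$ is impossible, and so $H\le r+Kr+Kr^2$.

### (II) The lower bounds

*Cells.* A *cell of size $D$* consists of a coefficient vector $\varphi\ne0$ supported in $\{1,\dots,D\}$ with $\|\varphi\|_1\le r$, a sequence $m\in\mathcal M_K$, and a set of integers $T$ with $0\in T\subset[-D,D]$. Form $\Theta$ from $(\varphi,m)$, and let $\pi$ be row $0$ of $-\Theta_{TT}^{-1}\Theta_{TT^c}$. This row is supported in $[-2D,2D]\setminus T$ and depends only on the values of $m$ in $[-2D,2D]$. It satisfies

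$$h(0)=\sum_y\pi_yh(y)\quad\text{whenever }\Theta h=0\text{ on }T. \tag{4.4}$$

A cell with $\pi\ne0$ yields an autoregression as follows. Fix a number of copies $\kappa\ge1$ and put $j_a=6aD$ for $a=1,\dots,\kappa$. Replace $m$ by the sequence with values $m_y$ at $j_a+y$ for $|y|\le2D$, and value $1$ elsewhere. Let

$$S_0=\mathrm{supp}\,\varphi,\qquad S_1=\{j_a+y:\ 1\le a\le\kappa,\ \pi_y\ne0\},\qquad S=S_0\cup S_1 .$$

For small $b>0$ define

$$\beta^b=\Big(1-\frac{b|S_1|}{\|\varphi\|_1}\Big)\varphi+b\sum_{a,y}\mathrm{sign}(\pi_y)\,e_{j_a+y}. \tag{4.5}$$

This vector has support $S$, and $\|\beta^b\|_1\le r$. As $b\to0$, its matrix $\Pi$ converges to $\Pi^0=\Gamma^0_{\cdot S}(\Gamma^0_{SS})^{-1}$, where $\Gamma^0=\Gamma(\varphi,m)$. The set $S$ does not meet $j_a+T$, so by (4.1) and (4.4), row $j_a$ of $\Pi^0$ is the translate of $\pi$ by $j_a$. Taking $\kappa=1$, we conclude that

$$\Lambda_K(r,8D)\ge\|\pi\|_1. \tag{4.6}$$

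We obtain cells from the cube $\{0,1\}^d$ with addition modulo 2. Let $Pg(x)=d^{-1}\sum_ig(x+e_i)$.

**Lemma 4.2.** *For every $\epsilon>0$ there is $C=C(r,K,\epsilon)$ with the following property. Let $A\subset\{0,1\}^d\setminus\{0\}$ be non-empty, and let $m=1/K$ on $A$ and $m=1$ off $A$. Suppose that $|g|\le1$ on $A$ and*

$$(I-rP)\,m^{-1}(I-rP)g=0\quad\text{off }A. \tag{4.7}$$

*Then there is a cell of size $D\le e^{Cd}$ with $\varphi\ge0$ and $\|\pi\|_1\ge|g(0)|-\epsilon\|g\|_\infty$. If $g=1$ on $A$, then also $|\sum_y\pi_y-g(0)|\le2\epsilon\|g\|_\infty$.*

*Proof.* Extend $A$, $m$ and $g$ periodically to $\mathbb Z^d$. On $\mathbb Z^d$ put $Uf(x)=d^{-1}\sum_if(x+e_i)$ and $\tilde\Theta=(I-rU')m^{-1}(I-rU)$. Both $U$ and $U'$ act as $P$ on periodic functions, so $\tilde\Theta g=0$ off $A$.

Let $B_L=\{x:|x|\le L\}$, and note that $|B_L|\le2^d\binom{L+d}{d}\le(2e(L/d+1))^d$. Put $T=B_L\setminus A$, and let $\pi$ be row $0$ of $-\tilde\Theta_{TT}^{-1}\tilde\Theta_{TT^c}$. Since $\tilde\Theta_{xy}=0$ for $|x-y|>2$, we have

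$$g(0)=\sum_{y\in A\cap B_L}\pi_yg(y)+\sum_{y\in B_{L+2}\setminus B_L}\pi_yg(y). \tag{4.8}$$

We bound the last sum by the usual argument for inverses of band matrices (cf. [4]). Let $\vartheta=1-(1-r)^2/(4K)$ and expand

$$\tilde\Theta_{TT}^{-1}\tilde\Theta_{TT^c}=\sum_{l\ge0}\Big(I-\frac{\tilde\Theta_{TT}}{4K}\Big)^l\,\frac{\tilde\Theta_{TT^c}}{4K}.$$

Row $0$ of the $l$th term is supported in $B_{2l+2}$ and has $\ell_2$ norm at most $\vartheta^l$. With $L=L_0d$, the Cauchy–Schwarz inequality gives

$$\sum_{y\notin B_L}|\pi_y|\le|B_{L+2}|^{1/2}\,\frac{\vartheta^{L/2-1}}{1-\vartheta}\le\frac{\{2e(L_0+3)\vartheta^{L_0}\}^{d/2}}{\vartheta(1-\vartheta)}.$$

For a large integer $L_0=L_0(r,K,\epsilon)$, this is at most $\epsilon$ for every $d$. Together with (4.8), it gives both asserted inequalities for $\pi$.

It remains to pass from $\mathbb Z^d$ to $\mathbb Z$. Let $J=|B_{2L+4}|$ and choose $\alpha$ uniformly in $\{1,\dots,J\}^d$. Each of the $J-1$ non-zero points $x\in B_{2L+4}$ satisfies $\alpha'x=0$ with probability at most $1/J$. So for some $\alpha$ the map $x\mapsto\alpha'x$ is injective on $B_{L+2}$.

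Let $\varphi$ equal $r/d$ at the lags $\alpha_1,\dots,\alpha_d$. Transport $T$ and $m|_{B_{L+2}}$ by this map, and set $m=1$ elsewhere. The rows of $\tilde\Theta$ indexed by $T$ become exactly the corresponding rows of $\Theta$. We obtain a cell of size $D=(L+2)J\le e^{Cd}$ with the same row $\pi$. $\square$

We choose $A$ and the values of $g$ on $A$ to depend only on the level $l=|x|$. The operator in (4.7) is positive definite, so the solution $g$ is unique, and by symmetry it depends only on the level. On such functions,

$$Pg(l)=(1-l/d)\,g(l+1)+(l/d)\,g(l-1). \tag{4.9}$$

*The exact constants.* Fix $\nu\ge2$ and $N\ge1$. Let $A$ consist of the levels $i\nu+\nu-1$ for $0\le i<N$, and of all levels $l\ge N\nu$. Then (4.7) is a linear system whose size does not depend on $d$. As $d\to\infty$, it converges to the system in which $P$ is the shift $g(l)\mapsto g(l+1)$. The limit system is triangular with unit diagonal, so the solutions converge too.

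In the limit system, $\{r^lg(l)-r^{l+1}g(l+1)\}/m(l)$ is constant for $i\nu\le l\le i\nu+\nu-1$. Summing over $l$ gives

$$g(i\nu)=\rho_0\,g(i\nu+\nu-1)-\rho\,g(i\nu+\nu), \tag{4.10}$$

where $\rho_0=(1+K(\nu-1))r^{\nu-1}$ and $\rho=K(\nu-1)r^\nu$.

Prescribe $g(i\nu+\nu-1)=(-1)^i$ for $i<N$, and $g(l)=(-1)^N$ for $l\ge N\nu$. In Lemma 4.2 and (4.6), let $\epsilon\to0$ and then $d\to\infty$. This gives

$$\Lambda_K(r)\ge\rho_0(1+\rho+\dots+\rho^{N-1})+\rho^N .$$

For $\nu=2$ and $N=1$ the right side is $r+Kr+Kr^2$. As $N\to\infty$, it tends to $\rho_0/(1-\rho)$ if $\rho<1$, and to infinity otherwise. This proves the lower bounds in (2.4) and in Theorem 2.2.

*Polynomial growth.* Here $d$ must stay proportional to $N$. Let $K=1$, $\nu=5$ and $4r^5>1$, and take $d=\lceil5/\delta\rceil N$ with a small constant $\delta>0$. With $A$ as above, prescribe $g=0$ on the levels $5i+4$ for $i<N$, and $g=1$ on the levels $l\ge5N$. Write $g_i=g(5i)$, $\mathbf g_i=(g(5i),\dots,g(5i+3))$ and $\mathbf g_{-1}=0$.

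For $i<N$, the equations at the levels $5i,\dots,5i+3$ involve only the levels $5i-2,\dots,5i+5$. By (4.9), their coefficients differ by $O(\delta)$ from those of $g(l)-2rg(l+1)+r^2g(l+2)=0$. Solving this triangular system of four equations, we find, with an absolute constant $C$,

$$\big\|\mathbf g_i+g_{i+1}(4r^5,3r^4,2r^3,r^2)\big\|_\infty\le C\delta\big(\|\mathbf g_{i-1}\|_\infty+\|\mathbf g_i\|_\infty+|g_{i+1}|\big). \tag{4.11}$$

Suppose that $\|\mathbf g_{i-1}\|_\infty\le5|g_i|$, which is true for $i=0$. Since $|g_i|\le\|\mathbf g_i\|_\infty$, (4.11) gives $(1-6C\delta)\|\mathbf g_i\|_\infty\le(4+C\delta)|g_{i+1}|$. For small $\delta$ it follows that $\|\mathbf g_i\|_\infty\le5|g_{i+1}|$. By induction this holds for all $i<N$.

The first coordinate of (4.11) now yields $|g_i|\ge\rho_1|g_{i+1}|$, where $\rho_1=4r^5-31C\delta$. Fix $\delta=\delta(r)$ so small that $\rho_1>1$. Then $|g(0)|\ge\rho_1^N$ and $\|g\|_\infty\le5|g(0)|$.

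Lemma 4.2 with $\epsilon=1/10$ provides a cell with $\|\pi\|_1\ge\rho_1^N/2$ and $D\le e^{C_1N}$, where $C_1=C_1(r)$. Take $N=\lfloor\log q/(2C_1)\rfloor$. For some $c=c(r)>0$ and all large $q$, we get a cell with

$$D\le\sqrt q,\qquad \|\pi\|_1>q^c. \tag{4.12}$$

By (4.6), this completes the proof of Theorems 2.1 and 2.2. $\square$

**Proof of Theorem 2.3:** Put $\omega=\zeta-\hat\Gamma(\theta-\beta)$. By the Karush–Kuhn–Tucker conditions, $\theta$ minimises (2.2) if and only if

$$\omega_j=\frac{\lambda_nv_j}{2n}\,\mathrm{sign}(\theta_j)+\frac{\gamma_nu_j}{n}\,\theta_j\ \text{ if }\theta_j\ne0,\qquad |\omega_j|\le\frac{\lambda_nv_j}{2n}\ \text{ if }\theta_j=0. \tag{4.13}$$

### (I) Sufficiency

We use the primal-dual witness argument of [14]. Let $\Gamma^*=c_n\Gamma$. From $\Gamma_{SS}^{-1}s=(\Theta h)_S$ and $\|\Theta\|_\infty\le4K$, we get

$$B:=\|(\Gamma^*_{SS})^{-1}\|_\infty\le4K\max(1,\Lambda_n)/c_n=O_p(\Lambda_n).$$

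Thus $Bq_n\Delta_n=o_p(1)$, and $\hat\Gamma_{SS}$ is invertible with probability tending to one. Let $\theta$ minimise (2.2) among the vectors supported in $S$, and put $\zeta^*=\zeta-(\hat\Gamma-\Gamma^*)(\theta-\beta)$. Then

$$(\theta-\beta)_S=(\Gamma^*_{SS})^{-1}(\zeta^*_S-\omega_S),\qquad \omega_j=\zeta^*_j+\sum_{i\in S}\Pi_{ji}(\omega_i-\zeta_i^*). \tag{4.14}$$

By (2.5) and the conditions (4.13) on $S$,

$$\|\omega_S\|_\infty\le\ell_n+o_p(\ell_n)(1+\|\theta-\beta\|_\infty),\qquad \|\zeta^*\|_\infty\le o_p(\ell_n)+q_n\Delta_n\|\theta-\beta\|_\infty .$$

Since $B\ell_n=o_p(b_n)$, the first identity in (4.14) gives $\|\theta-\beta\|_\infty\le(1+o_p(1))B\ell_n=o_p(b_n)$. Hence $\theta$ has the signs of $\beta$ with probability tending to one, and $\|\zeta^*\|_\infty=o_p(\ell_n)$. The second identity then gives $\max_{j\notin S}|\omega_j|\le(1+o_p(1))\Lambda_n\ell_n$. With probability tending to one this is less than $R_n\ell_n$, so (4.13) holds with strict inequality off $S$.

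All minimisers of (2.2) have the same weighted fitted values, hence the same $\omega$. They are therefore supported in $S$, and they equal $\theta$ because $\hat\Gamma_{SS}$ is invertible.

### (II) Necessity

*Step 1: a cell with $\|\pi\|_1>R$.* Choose a coefficient vector $\varphi$ with support $S$, a sequence $m\in\mathcal M_K$ and $j\notin S$ such that $\sum_i|\Pi_{ji}|>R$. Since $\Phi$ commutes with translations, we may translate $S$, $m$ and $j$, keeping $\varphi$ fixed, so that $j=0$. Take $T=[-D,D]\setminus S$. The operator $\Theta_{S^cS^c}$ is bounded and uniformly positive definite, so the inverses of its finite sections converge strongly to its inverse. Hence $\pi_i\to\Pi_{0i}$ for $i\in S$ as $D\to\infty$, and $\|\pi\|_1>R$ for large $D$. For the last assertion of the theorem we use the cell (4.12) instead.

*Step 2: the model.* Choose $\kappa$ with $2^{-\kappa}<\eta$, and let $S_0$, $S_1$, $S$, $m$ and $\beta=\beta^b$ now be as in (4.5). Put $p_0=(6\kappa+2)D$. For the cell (4.12), $p_0\le q$ when $q$ is large. For small $b$ we have $S_1=\{i:|\beta_i|=b\}$.

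Let $Z_t$ equal $0$ with probability $1-\delta$, and $\pm\delta^{-1/2}$ with probability $\delta/2$ each. Set

$$\sigma_t^{-2}=\min\big(\{1\}\cup\{m_l:\ l\ge1,\ Z_{t-l}\ne0\}\big).$$

Only finitely many $m_l$ differ from one. Therefore, uniformly in $l\ge1$,

$$E(\varepsilon_{t-l}^2/\sigma_t^2)=E(\sigma_{t-l}^2/\sigma_t^2\mid Z_{t-l}\ne0)\to m_l\quad\text{as }\delta\to0 .$$

By (2.3), the weighted population Gram matrix $\Gamma$ of this model converges to $\Gamma^0$ as $b,\delta\to0$. If $K=1$, then $\sigma_t\equiv1$ and Gaussian $Z_t$ serve equally well.

Let $O=\{1,\dots,p_0\}\setminus S$, and restrict the rows of $\Pi$ and $\Pi^0$ to $O$. Put $\hat\Pi=\hat\Gamma_{OS}\hat\Gamma_{SS}^{-1}$ and $G_n=\sqrt n(\zeta_O-\hat\Pi\zeta_S)$. For fixed $b$ and $\delta$, the ergodic theorem gives $\hat\Pi\to\Pi$. The central limit theorem for stationary ergodic square-integrable martingale differences [2] gives

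$$G_n\xrightarrow{\mathcal D}N(0,\Sigma_{OO}),\qquad \Sigma=\Gamma-\Gamma_{\cdot S}\Gamma_{SS}^{-1}\Gamma_{S\cdot}.$$

Let $\Sigma^0$ be the corresponding matrix for $\Gamma^0$.

*Step 3: two properties of the limit.* In this step $\Theta=(\Gamma^0)^{-1}$.

First, the coordinates $j_1,\dots,j_\kappa$ of $G^0\sim N(0,\Sigma^0_{OO})$ are non-degenerate and independent. Non-degeneracy holds because $\Gamma^0$ is positive definite. Column $j_a$ of $\Sigma^0$ vanishes on $S$ and is annihilated by $\Theta$ off $S\cup\{j_a\}$. By (4.4), it vanishes at $j_{a'}$ for every $a'\ne a$.

Second, the columns of $\Pi^0$ indexed by $S_0$ are linearly independent. Otherwise (4.1) has a solution $h$ that vanishes on $S_1\cup O$ but not on all of $S_0$. Let $i$ be the largest element of $S_0$ with $h(i)\ne0$, and let $l=\max S_0$. Then $i+l\notin S$. Row $i+l$ of $\Theta$ is supported in $[i,i+2l]\subset[1,3D]$, and $h$ vanishes on $(i,i+2l]$. Hence $0=(\Theta h)(i+l)=-\varphi_lh(i)/m_i$, a contradiction.

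*Step 4: the probability of $\mathcal E_n$.* Suppose that $\mathcal E_n$ occurs and that $\|\hat\Pi-\Pi^0\|_\infty\le\epsilon$. Put $x=\sqrt n\,\omega_S$ and $\ell=\lambda_n\min_{i\in S_1}v_i/(2\sqrt n)$. The ridge term in (4.13) has the same sign as the $\ell_1$ term. So (4.13) and (2.6) imply

$$\mathrm{sign}(\beta_i)\,x_i\ge\ell\quad(i\in S_1),\qquad \|G_n+\hat\Pi x\|_\infty\le R\ell . \tag{4.15}$$

By the choice of signs in (4.5),

$$Q_a:=(\Pi^0x)_{j_a}=\sum_y|\pi_y|\,|x_{j_a+y}|\ge\|\pi\|_1\ell .$$

Row $j_a$ of (4.15) therefore gives

$$G_{n,j_a}+\big(1-R/\|\pi\|_1\big)Q_a\le\epsilon\|x\|_\infty,\qquad a=1,\dots,\kappa. \tag{4.16}$$

It follows that $\ell+\|x_{S_1}\|_\infty\le C(\|G_n\|_\infty+\epsilon\|x\|_\infty)$. By (4.15) and the linear independence in Step 3, a bound of the same form holds for $\|x_{S_0}\|_\infty$. The constants depend only on $\Pi^0$ and $R$, and not on $b$, $\delta$ or $\epsilon$. For small $\epsilon$ we conclude that $\|x\|_\infty\le C\|G_n\|_\infty$. Then (4.16) places $G_n$ in the closed set

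$$\mathcal C_\epsilon=\{z:\ z_{j_a}\le C\epsilon\|z\|_\infty\text{ for all }a\}.$$

As $\epsilon\downarrow0$, $P(G^0\in\mathcal C_\epsilon)$ decreases to $2^{-\kappa}<\eta$. Fix $\epsilon$ so that this probability is below $\eta$. Then fix $b$ and $\delta$ so small that $\|\Pi-\Pi^0\|_\infty<\epsilon$ and $N(0,\Sigma_{OO})$ gives $\mathcal C_\epsilon$ mass at most $\eta$. This is possible by the portmanteau theorem. A second application of that theorem gives $\limsup_nP(\mathcal E_n)\le\eta$. $\square$

**Proof of (2.7):** Write $Y_t=\sum_{l\ge0}\psi_l\varepsilon_{t-l}$. Expanding $(I-\Phi)^{-1}$ in powers of $\Phi$ shows that $\sum_l|\psi_l|\le(1-r)^{-1}$ and $\sum_ll|\psi_l|\le p_n(1-r)^{-2}$.

Put $\hat C_{il}=n^{-1}\sum_t\varepsilon_{t-i}\varepsilon_{t-l}$ and $s=\log n$. The exponential tails give $\|\varepsilon_t\|_{L^{2s}}\le Cs$. For $s\ge2$, Burkholder's inequality [3] bounds the $L^s$ norm of a martingale by $s-1$ times that of its square function. Hence $\|\hat C_{il}\|_{L^s}\le Cs^3/\sqrt n$ for $i\ne l$. Also $\|\hat C_{ll}-c_n\|_{L^s}\le Cs^2l/n$, because the two sums differ in at most $2l$ terms.

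By Minkowski's inequality, each $\hat\Gamma_{ij}-c_n\Gamma_{ij}$ (with $m\equiv1$) and each $\zeta_j$ has $L^s$ norm at most $C(s^3/\sqrt n+s^2p_n/n)$. Taking the maximum over all entries costs a factor $(2p_n^2)^{1/s}=O(1)$. Finally, $c_n\to E\varepsilon_t^2>0$ by ergodicity. $\square$

**Proof of Proposition 3.1:** Let $\beta\ge0$ with $\|\beta\|_1=\rho\le r\le1/2$, and let $h$ solve (4.1) with $s\equiv1$. In (4.3) we now have $F(y_i)=\rho^{|y_i|}$ and $F(z_i)=\rho^{|z_i|}h(V(z_i))$. By (2.4), $\|h\|_\infty\le4/3<1/\rho$. Since $|z_i|\ge|y_i|+1$, this gives $F(z_i)\le F(y_i)$, and hence $h\ge0$ everywhere. Using (4.3) again, we obtain $0\le h(j)\le\max_{\nu\ge2}\nu r^{\nu-1}=2r$ for $j\notin S$. Finiteness for $r<r_*$ follows from $\Lambda_+\le\Lambda_1$.

For the lower bounds, use plus signs in (4.5). This shows that $\Lambda_+(r)\ge|\sum_y\pi_y|$ for every cell with $\varphi\ge0$. By Lemma 4.2, $\Lambda_+(r)\ge|g(0)|$ whenever $g=1$ on $A$. As before, we may pass to the limit system.

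Take $A$ to consist of level $1$ and all levels $l\ge N$. Then $r^lg(l)$ is affine on $[2,N+1]$, so $g(0)=2r-r^2g(2)=2r+O(Nr^N)$. Letting $N\to\infty$ gives $\Lambda_+(r)\ge2r$.

Next take $A$ as in (4.10), with $\nu=5$ and $K=1$. Then

$$g(0)=x_*+(1-x_*)(-4r^5)^N,\qquad x_*=\frac{5r^4}{1+4r^5}<1 .$$

This is unbounded in $N$ when $r>r_*$. $\square$

**Proof of Proposition 3.2:** Here $E\varepsilon_t^2=1$. For constant $m$ we have $\mathcal I=\phi<1$. Part (1) therefore follows from Theorem 2.3(1) with $\Lambda_n=r=\phi$, and from Remark 2.1.

For part (2), let $\mu=E\sigma_t^{-2}$. The variable $\xi=(Z_{t-1}^2+Z_{t-2}^2)/2$ is standard exponential, with $E(Z_{t-1}^2\mid\xi)=E(Z_{t-2}^2\mid\xi)=\xi$ and $E(Z_{t-1}^2Z_{t-2}^2\mid\xi)=\xi^2/2$. Since

$$E(\sigma_t^2\mid Z_{t-1},Z_{t-2})=0.02+0.49Z_{t-1}^2(0.51+0.49Z_{t-2}^2)+0.49Z_{t-2}^2,$$

we get

$$E(\sigma_t^2\mid\xi)=0.02+0.7399\,\xi+0.12005\,\xi^2\le0.74(\xi+0.028)e^{\xi/6}.$$

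Put $y=0.028\cdot7/6$. By Jensen's inequality and the standard bound $\int_y^\infty x^{-1}e^{-x}dx\ge\log(1/y)-0.5773$,

$$\mu\ge\frac1{0.74}\int_0^\infty\frac{e^{-7x/6}}{x+0.028}\,dx\ge\frac{\log(1/y)-0.5773}{0.74}>3.8 .$$

Dividing the ARCH equation by $\sigma_t^2$ and taking expectations gives $1=0.02\mu+0.49(m_1+m_2)$. Hence $m_1<1.89<\mu/2$.

By (2.3), $\Gamma_{11}=m_1+\phi^2\Gamma_{22}$ and $\Gamma_{21}=\phi\Gamma_{22}$, where $\Gamma_{22}=\sum_{l\ge0}\phi^{2l}m_{l+2}$. As $\sigma_t^{-2}$ is bounded, the $L^1$ ergodic theorem shows that the Cesàro means of $(m_l)$ tend to $\mu$. So do the Abel means, that is, $(1-\phi^2)\Gamma_{22}\to\mu$ as $\phi\uparrow1$. Consequently

$$\Gamma_{21}-\Gamma_{11}=\phi(1-\phi)\Gamma_{22}-m_1\to\mu/2-m_1>0 .$$

For $\phi$ close to one, we thus have $\hat\Pi_{21}=\hat\Gamma_{21}/\hat\Gamma_{11}>1$ with probability tending to one. If a minimiser has the correct signs, then (4.13) gives $\omega_1\ge\lambda_n/(2n)\ge\omega_2$. Hence, when $\hat\Pi_{21}>1$,

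$$\zeta_2-\hat\Pi_{21}\zeta_1=\omega_2-\hat\Pi_{21}\omega_1\le0 .$$

The left side does not depend on the penalty. Multiplied by $\sqrt n$, it has a centred non-degenerate normal limit by [2]. The probability that it is non-positive therefore tends to $1/2$. $\square$
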